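\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\mU}{{\bf U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sN}{\mathsf{N}}
\numberwithin{equation}{section}
\title[Large deviations for $o(n)$ weighted sums]{Large deviations for empirical measures of $o(n)$ weighted sums of sub-Gaussian random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Apply a matrix with $r$ orthonormal rows and uniformly small columns to $n$ independent, standardized, uniformly sub-Gaussian random variables. We show that the large deviations at speed $r$ of the empirical measure of the resulting sums are governed by an explicit deterministic variational problem. For weights of size $O(n^{-1/2})$ this covers all $r\to\infty$ with $r=o(n)$.

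For the first $r$ cosine sums of i.i.d.\ sub-Gaussian variables we find a transition at $r\asymp\sqrt n$. Below it the rate function is the relative entropy. At the transition we obtain a large deviation principle for every such law, with a different rate function unless the law is normal. For $\sqrt n\ll r\ll n$ we find the rate function under a condition on the moment generating function that holds for random signs, and we show that the periodogram obeys Sanov's theorem exactly when the law is sharp sub-Gaussian. For finitely supported lattice laws there is no large deviation principle at speed $r$ when $r/n$ has a positive limit.
\end{abstract}
\maketitle

\section{Results}
Bercu and Bryc \cite{BB} proved an almost sure central limit theorem for the empirical measure of $r_n$ weighted sums of $n$ independent random variables. For cosine weights and variables with exponential moments, they also obtained the large deviation principle (LDP) with the rate function of Sanov's theorem, in the range $\log n\ll r_n\ll n^{1/4}$. They left open larger $r_n$, and singled out $r_n=\lfloor (n-1)/2\rfloor$, where the sums are eigenvalues of a circulant matrix. Their proof couples the sums with independent normal variables. As we shall see, such a coupling cannot in general reach $r_n\asymp\sqrt n$, because the rate function changes there. We develop a different method, which applies to general weights and to the whole sublinear range.

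Fix $d\ge1$ and a sequence $r=r_n\to\infty$. Let $\mU=\mU^{(n)}$ be a real $dr_n\times n$ matrix with orthonormal rows and with columns $u_1,\dots,u_n$. We assume that
\begin{equation}\label{small}
\kappa_n:=\max_{j\le n}|u_j|\to0,
\end{equation}
where $|\cdot|$ is the Euclidean norm. Since $\sum_j|u_j|^2=dr_n$, this forces $r_n=o(n)$. When the entries of $\mU$ are $O(n^{-1/2})$, the two conditions are equivalent.

Throughout, $X_1,X_2,\dots$ are independent with $E(X_j)=0$ and $E(X_j^2)=1$. They are uniformly sub-Gaussian if, for some $A<\infty$,
\begin{equation}\label{SG}
\Lambda_j(t):=\log E(e^{tX_j})\le At^2/2\quad\mbox{for all $j$ and all $t\in\RR$.}
\end{equation}
Following \cite{GH}, we call them \emph{sharp sub-Gaussian} if one can take $A=1$. Random signs and uniform variables are examples. Write
$$
S=\sum_{j=1}^nX_ju_j=(S_{n,1},\dots,S_{n,r}),\quad S_{n,k}\in\RR^d,\qquad
\mu_n=\frac1{r}\sum_{k=1}^{r}\delta_{S_{n,k}}.
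$$
Let $\Psi(\theta)=\sum_j\Lambda_j(\langle u_j,\theta\rangle)$ be the logarithmic moment generating function of $S$. A star denotes the Legendre transform.

We metrize weak convergence on $\mathcal M_1(\RR^d)$ by
$$\varrho(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu):\ |f|\le1,\ {\rm Lip}(f)\le1\Big\},$$
and write $\cB(\nu,\delta)$ for the open balls. Let $\gamma$ be the standard normal law on $\RR^d$ and let $H(\nu)=H(\nu|\gamma)$ be the relative entropy. If $H(\nu)<\infty$, then $\nu$ has a mean $\bar\nu$, and $H_0(\nu)=H(\nu)-|\bar\nu|^2/2$ is the relative entropy of the centered version of $\nu$. Otherwise put $H_0(\nu)=\infty$. Define
\begin{equation}\label{In}
I_n(\nu)=\inf\Big\{\frac1r\sum_{k=1}^rH_0(\nu_k)+\frac1r\Psi^*(\bar\nu_1,\dots,\bar\nu_r):\ \frac1r\sum_{k=1}^r\nu_k=\nu\Big\}.
\end{equation}
We call the expression being minimized the \emph{cost} of $(\nu_k)$. The lower and upper $\Gamma$-limits of $I_n$ are
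$$
\underline I(\nu)=\lim_{\delta\to0}\liminf_{n\to\infty}\inf_{\cB(\nu,\delta)}I_n,\qquad
\overline I(\nu)=\lim_{\delta\to0}\limsup_{n\to\infty}\inf_{\cB(\nu,\delta)}I_n .
$$

\begin{theorem}\label{T1}
Assume \eqref{small} and \eqref{SG}. Then $(\mu_n)$ is exponentially tight with speed $r_n$, and for every $\nu\in\mathcal M_1(\RR^d)$,
\begin{align*}
\lim_{\delta\to0}\limsup_{n\to\infty}\frac1{r_n}\log P(\mu_n\in\cB(\nu,\delta))&=-\underline I(\nu),\\
\lim_{\delta\to0}\liminf_{n\to\infty}\frac1{r_n}\log P(\mu_n\in\cB(\nu,\delta))&=-\overline I(\nu).
\end{align*}
\end{theorem}

By standard arguments \cite[Section 4.1]{DZ}, the large deviation upper bound for closed sets then holds with $\underline I$, and the lower bound for open sets holds with $\overline I$. The LDP holds if and only if $\underline I=\overline I$, and this is then the rate function. Thus the means of the sums are charged at the rate of Cram\'er's theorem, and everything else at the Gaussian rate.

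We next take $d=1$, i.i.d.\ variables with $\Lambda_j=\Lambda$, and the weights of \cite{BB}:
\begin{equation}\label{cos}
S_{n,k}=\sqrt{\frac2n}\sum_{j=1}^nX_j\cos\frac{2\pi jk}n,\qquad 1\le k\le r_n<n/2.
\end{equation}
The critical rate function needs some notation. Let $\TT=\RR/\ZZ$ and $e(x)=e^{2\pi ix}$. Let $\GG$ be the closure of a cyclic subgroup of $\TT^\NN$. Give $\Omega=[0,1]\times\GG$ the product $d\omega$ of Lebesgue measure and the Haar probability measure. For a real $\vartheta\in L^2(\Omega)$, a character $\chi$ of $\GG$ and $0<c<\infty$, put
$$
\vartheta_\chi(x)=\sqrt2\,{\rm Re}\int_\Omega\vartheta(\xi,g)\chi(g)e(\xi x)\,d\xi\,dg,\qquad
\cK_c(\vartheta)=\frac1{c^2}\sum_\chi\int_\RR\Lambda(c\,\vartheta_\chi(x))\,dx .
$$
With the Legendre transform taken in $L^2(\Omega)$, define
\begin{equation}\label{Jc}
J_c(\nu)=\inf\Big\{\int_\Omega H_0(\nu_\omega)\,d\omega+\cK_c^*(m)\Big\}.
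\end{equation}
The infimum is over all such $\GG$ and all kernels $(\nu_\omega)_{\omega\in\Omega}$ with $\int\nu_\omega\,d\omega=\nu$ and $m(\omega):=\bar\nu_\omega\in L^2(\Omega)$. The characters label windows of indices $j$, of length comparable to $\sqrt n$, in which the $X_j$ acquire a bias of order one.

\begin{theorem}\label{T2}
Let $X_j$ be i.i.d.\ with $A:=\sup_{t\ne0}2\Lambda(t)/t^2<\infty$, and let $S_{n,k}$ be given by \eqref{cos}. Suppose that $r_n=o(n)$ and $r_n/\sqrt n\to c\in[0,\infty]$. In each of the following cases $\mu_n$ satisfies the LDP with speed $r_n$.
\begin{enumerate}
\item If $c=0$, the rate function is $H$.
\item If $0<c<\infty$, the rate function is $J_c$. It differs from $H$ unless $X_1$ is normal. When $A=1$, it is enough to take the trivial group in \eqref{Jc}.
\item Let $c=\infty$. Assume that $B=\lim_{|t|\to\infty}2\Lambda(t)/t^2$ exists and that $A=\max\{1,B\}$. The rate function is the largest convex lower semicontinuous minorant of
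\begin{equation}\label{h}
h(\nu)=H_0(\nu)+\frac{\bar\nu^2}{2B}\qquad(0/0:=0).
\end{equation}
In particular, for a bounded sharp sub-Gaussian law it equals $H(\nu)$ if $\bar\nu=0$, and $\infty$ otherwise.
\end{enumerate}
\end{theorem}

Part (3) also covers finite scale mixtures of centered normal laws, for which $A=B$. It does not cover, for example, biased Bernoulli laws. For those we show that the rate function cannot be $H$ (Lemma \ref{Lnonsharp}), but we do not decide whether $\underline I=\overline I$.

The assumption $r_n=o(n)$ cannot be removed.

\begin{proposition}\label{P3}
Let $X_j$ be i.i.d.\ with finitely many values, all in one arithmetic progression. Let $S_{n,k}$ be given by \eqref{cos}, with $r_n/n\to\alpha>0$. Then $\mu_n$ satisfies no LDP with speed $r_n$.
\end{proposition}

For random signs, Theorem \ref{T2} and Proposition \ref{P3} therefore settle every case in which $r_n/\sqrt n$ and $r_n/n$ have limits.

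Theorem \ref{T1} rests on the following estimate. Here $G$ is a standard normal vector independent of $(X_j)$, and $\Psi_\eps(\theta)=\Psi(\theta)+\eps^2|\theta|^2/2$.

\begin{proposition}\label{P4}
Assume \eqref{SG}. Let $\mU$ be any $D\times n$ matrix with orthonormal rows, and let $\kappa=\max_j|u_j|$. For $0<\eps\le1$ let $p_\eps$ be the density of $S+\eps G$. For every $K$ there is $C=C(A,K,\eps)$ such that
$$
\Big|\log p_\eps(y)+\Psi_\eps^*(y)+\frac D2\log\big(2\pi(1+\eps^2)\big)\Big|\le C\kappa D\qquad\mbox{for all }|y|\le K\sqrt D .
$$
\end{proposition}

This is a saddlepoint approximation with logarithmic precision. Approximations of unsmoothed densities with small relative error are known in lower dimension: see Tang and Reid \cite{TR}, and Katsevich \cite{Kat}, whose error has order $D^2/n$. Our proof applies Lindeberg's replacement method to the maximum of the density, where the errors turn out to be multiplicative.

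The passage to \eqref{In} uses the low-complexity idea of nonlinear large deviations \cite{CD,Eldan}. We apply it to the likelihood ratio of $S+\eps G$ with respect to a normal vector. Sharp sub-Gaussianity and localized tilts play similar roles for the top eigenvalue of Wigner matrices \cite{GH,CDG}.

The proofs are in Section \ref{Proofs}. Three applications come first.

\subsection{Application to periodograms}
Given distinct integers $l_1,\dots,l_{r_n}\in[1,n/2)$, let $\lambda_n$ be the empirical measure of the periodogram ordinates $n^{-1}|\sum_jX_je(jl_k/n)|^2$. We say that \emph{Sanov's theorem holds} if $\lambda_n$ satisfies the LDP with speed $r_n$ and rate function $H(\cdot|{\rm Exp})$, where ${\rm Exp}$ is the standard exponential law.

\begin{corollary}\label{C1}
Let $r_n=o(n)$.
\begin{enumerate}
\item For sharp sub-Gaussian variables, Sanov's theorem holds for every choice of the frequencies $l_k$.
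\item Let $X_j$ be i.i.d.\ and sub-Gaussian, $l_k=k$, and $\liminf r_n/\sqrt n>0$. Then Sanov's theorem holds if and only if $X_1$ is sharp sub-Gaussian.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $d=2$ and let $S_{n,k}$ consist of the cosine and sine sums at frequency $l_k$. Then $\kappa_n^2=2r_n/n$ and the ordinates are $|S_{n,k}|^2/2$.

If $A=1$, then $\Psi^*(a)\ge|a|^2/2$, so $I_n\ge H$ by convexity of $H$. Taking $\nu_k=\nu$ gives $I_n(\nu)=H(\nu)$ for centered $\nu$. By Theorem \ref{T1}, the upper bound holds with $H$, and the lower bound holds with $H$ at centered measures. The map $y\mapsto|y|^2/2$ does not increase relative entropy, and it preserves it for rotation invariant measures. Those with finite entropy are centered. This proves (1). Necessity in (2) follows from Lemma \ref{Lnonsharp} and Varadhan's lemma.
\end{proof}

\subsection{Application to random orthogonal matrices}
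Let $\mU_J$ be the submatrix formed by the columns with indices in $J$, and let $\rho_n=\max_{|J|\le r_n}\|\mU_J\|_{op}$.

\begin{corollary}\label{C2}
The LDP for $\mu_n$ holds with speed $r_n$ and rate function $H$ under each of the following assumptions.
\begin{enumerate}
\item Condition \eqref{SG} holds and $\rho_n\to0$.
\item Condition \eqref{SG} holds, $r_n=o(n)$, and $\mU^{(n)}$ consists of the first $dr_n$ rows of a Haar orthogonal matrix. The conclusion holds for almost every fixed realization of $(\mU^{(n)})$.
\item $\sup_jE(e^{|X_j|/\tau})<\infty$ for some $\tau>0$, and $\sqrt{r_n}\,\kappa_n\to0$.
\end{enumerate}
\end{corollary}

For the weights \eqref{cos}, part (3) extends \cite[Proposition 1.3]{BB} to all $r_n=o(\sqrt n)$, which is optimal by Theorem \ref{T2}. For Haar projections, Kim, Liao and Ramanan \cite{KLR} proved LDPs for the empirical measure after averaging over the matrix. Lopatto, Ramanan and Xie \cite{LRX} proved quenched LDPs in sublinear dimension for $S/\sqrt n$, at the larger speed $n$.

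\begin{proof}
(1) Note that $\kappa_n\le\rho_n$. Let $|\theta|\le K\sqrt r$ and $t=\mU^T\theta$. At most $K^2r/\eta^2$ indices have $|t_j|>\eta$. By \eqref{grad} below,
$$
\Big|\Psi(\theta)-\frac{|\theta|^2}2\Big|\le C\sum_j\min\{|t_j|^3,t_j^2\}\le CK^2r\big(\eta+\lceil K^2/\eta^2\rceil\rho_n^2\big).
$$
So the left side is $o(r)$, uniformly in $\theta$. A vector of means $a$ with bounded cost has $|a|=O(\sqrt r)$, because $\Psi^*(a)\ge|a|^2/(2A)$. Taking $\theta=a$ gives $\Psi^*(a)\ge|a|^2/2-o(r)$, and hence $\underline I\ge H$. For $|a|=O(\sqrt r)$ and fixed $\eps$, the maximizer in $\Psi_\eps^*(a)$ has norm $O(\sqrt r)$, so $\Psi_\eps^*(a)\le|a|^2/2+o(r)$. Lemma \ref{Ltrans} with $\nu_k=\nu$ gives $\overline I\le H$.

(2) For fixed unit vectors $x,y$ we have $P(|\langle x,\mU y\rangle|>\delta)\le2e^{-n\delta^2/2}$. Using $1/4$-nets,
$$P(\rho_n>2\delta)\le2\binom nr9^{(d+1)r}e^{-n\delta^2/2}.$$
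This is summable in $n$, so (1) applies almost surely.

(3) For large $M$, let $X_j'$ be the standardization of $X_j1_{\{|X_j|\le M\}}$, and let $X_j''=X_j-X_j'$. Since $\rho_n\le\sqrt r\kappa_n$, part (1) applies to $(X'_j)$. There are $\eta_M>0$, tending to $0$ as $M\to\infty$, such that $\log E(e^{tX_j''})\le\eta_Mt^2/2$ for $|t|\le1/(2\tau)$. As $\sqrt r\kappa_n\to0$, Chernoff's bound and a $1/2$-net give, for large $n$,
$$P(|\mU X''|>2\delta\sqrt r)\le5^{dr}e^{-\delta^2r/(2\eta_M)}.$$
The approximation is exponentially good, and \cite[Theorem 4.2.16]{DZ} applies.
\end{proof}

\subsection{Application to symmetric circulant matrices}
Let ${\bf C}_n$ be the circulant matrix with first row $(X_n,X_1,\dots,X_{n-1})$.

\begin{corollary}
For $X_j$ as in Proposition \ref{P3}, the spectral measure of $({\bf C}_n+{\bf C}_n^T)/\sqrt{2n}$ satisfies no LDP with speed $n$.
\end{corollary}
\begin{proof}
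Apart from at most two of them, the eigenvalues are the sums \eqref{cos} with $r_n=\lfloor(n-1)/2\rfloor$, each taken twice. So the spectral measure is exponentially equivalent to $\mu_n$.
\end{proof}

\section{Proofs}\label{Proofs}
We write $s=1+\eps^2$. Constants $C$ may depend on $A$, $d$, $\eps$ and the radii of the balls under consideration, but never on $n$ or on the dimension.

\subsection{Proof of Proposition \ref{P4}}
Let $X_j^t$ have the law of $X_j$ tilted by $e^{tx-\Lambda_j(t)}$, and put $b=1+|t|$. Since $0\le\Lambda_j(t)\le At^2/2$, we have $E(e^{b|X_j^t|})\le2e^{2Ab^2}$. Hence $P(|X_j^t|>x)\le2e^{-x/2}$ for $x\ge4Ab$, and
\begin{equation}\label{mom}
E|X_j^t|^p\le C(1+|t|)^p,\qquad 1\le p\le4.
\end{equation}
In particular $|\Lambda_j'''|\le C$ on $[-2,2]$. It follows that
\begin{align}
|\Lambda_j'(t)-t|&\le C\min\{t^2,|t|\},&&t\in\RR,\label{grad}\\
\Lambda_j(t+v)-\Lambda_j(t)-v\Lambda_j'(t)&\le Cv^2,&&|t|\le1,\ v\in\RR.\label{breg}
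\end{align}

\begin{lemma}\label{Lsemi}
Let $g$ be the density of $Z+\eps G$, where $Z$ is independent of $G$, and let $y_0$ maximize $g$. Then, for all $y$ and all unit vectors $v$,
$$
g(y)\ge\|g\|_\infty e^{-|y-y_0|^2/(2\eps^2)},\qquad|\partial_v^3g(y)|\le C_0\eps^{-3}\|g\|_\infty,
$$
where $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
The function $\log g(y)+|y-y_0|^2/(2\eps^2)$ is convex and has zero gradient at $y_0$. This gives the first bound.

Let $\phi_\eps$ be the density of $\eps G$, and let $\zeta$ be a standard normal variable. Since $|x^3-3x|e^{-x^2/2}\le Ce^{-x^2/4}$, we have $|\partial_v^3\phi_\eps(y)|\le C_0\eps^{-3}E\phi_\eps(y-\eps\zeta v)$. Convolving with the law of $Z$ gives $|\partial_v^3g(y)|\le C_0\eps^{-3}Eg(y-\eps\zeta v)$.
\end{proof}

\begin{lemma}\label{Llind}
Let $\xi_1,\dots,\xi_n$ be independent centered random vectors whose sum has covariance $\Sigma$. The density $q$ of $\sum_j\xi_j+\eps G$ satisfies
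$$
\Big|\log\|q\|_\infty+\tfrac12\log\det\big(2\pi(\Sigma+\eps^2I)\big)\Big|\le C_0\,\eps^{-3}\sum_jE|\xi_j|^3
$$
with an absolute constant $C_0$.
\end{lemma}
\begin{proof}
Replace the $\xi_j$ one at a time by normal vectors with the same covariances. Consider one step, from $\xi$ to $\xi'$. Let $g$ be the density of the sum of the other terms and $\eps G$, and put $b=\eps^{-3}E|\xi|^3$. We compare
$$M=\sup_yEg(y-\xi)\quad\mbox{and}\quad M'=\sup_yEg(y-\xi').$$
By Lemma \ref{Lsemi} and Jensen's inequality, both lie between $e^{-b^{2/3}/2}\|g\|_\infty$ and $\|g\|_\infty$. So $|\log(M/M')|\le b$ if $b\ge1$. Next, $E|\xi'|^3\le3E|\xi|^3$, so Taylor's formula and Lemma \ref{Lsemi} give $|M-M'|\le Cb\|g\|_\infty$. So $|\log(M/M')|\le Cb$ if $b\le1$. These constants are absolute, and we sum over the steps.
\end{proof}

\begin{lemma}\label{Lsup}
Let $t\in\RR^n$ and $J\subset\{1,\dots,n\}$ satisfy $|t|^2\le KD$ and $|J^c|\le KD$. The density $q_{t,J}$ of $\sum_{j\in J}X_j^{t_j}u_j+\eps G$, with independent summands, satisfies
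$$\big|\log\|q_{t,J}\|_\infty+\tfrac D2\log(2\pi s)\big|\le C\kappa D.$$
\end{lemma}
\begin{proof}
Let $J_0=\{j\in J:|t_j|\le1\}$, so that $|J_0^c|\le2KD$. The centered sum $W$ of the terms in $J\setminus J_0$ satisfies, by \eqref{mom},
\begin{equation}\label{heavy}
E|W|^2\le C\kappa^2|t|^2\le C\kappa^2D.
\end{equation}
By Lemma \ref{Lsemi} and Jensen's inequality,
$$e^{-C\kappa^2D}\|q_{t,J_0}\|_\infty\le\|q_{t,J}\|_\infty\le\|q_{t,J_0}\|_\infty.$$
Since $\kappa\le1$, it suffices to treat $J_0$. We apply Lemma \ref{Llind} after centering. The third moments add up to at most $C\sum|u_j|^3\le C\kappa D$. The covariance is $\Sigma=\sum_{j\in J_0}\Lambda_j''(t_j)u_ju_j^T$, while $\sum_ju_ju_j^T=I$. So the trace norm of $\Sigma-I$ is at most
$$C\sum_j|t_j||u_j|^2+2KD\kappa^2\le C\kappa D.$$
Hence $|\log\det(\Sigma+\eps^2I)-D\log s|\le C\kappa D$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P4}]
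Let $\theta$ attain the supremum defining $\Psi_\eps^*(y)$. Since $\Psi\ge0$, we have $|\theta|\le2|y|/\eps^2$. Put $t=\mU^T\theta$. The function $\tilde p(x)=e^{\langle\theta,x\rangle-\Psi_\eps(\theta)}p_\eps(x)$ is the density of $\sum_jX_j^{t_j}u_j+\eps^2\theta+\eps G$, whose mean is $y$. Also $p_\eps(y)=e^{-\Psi_\eps^*(y)}\tilde p(y)$. The upper bound on $p_\eps(y)$ now follows from Lemma \ref{Lsup}.

For the lower bound, let $J=\{j:|t_j|\le1\}$. Let $q$ be the centered translate of $q_{t,J}$, and let $y_0$ maximize $q$. By \eqref{breg}, the logarithmic moment generating function of $q$ at $z$ is at most $C|z|^2$. Tilting $q$ by $z$ gives a translate of $q_{t+\mU^Tz,J}$, so
$$\|q\|_\infty=q(y_0)\le e^{-\langle z,y_0\rangle+C|z|^2}\|q_{t+\mU^Tz,J}\|_\infty .$$
For $|z|\le\sqrt D$, Lemma \ref{Lsup} applies to both densities and yields $\langle z,y_0\rangle\le C|z|^2+C\kappa D$. Choosing $z$ of length $\sqrt{\kappa D}$ in the direction of $y_0$, we get $|y_0|^2\le C\kappa D$.

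Finally, $\tilde p(y)=Eq(-W)$, where $W$ is the centered sum of the terms outside $J$. By Lemma \ref{Lsemi}, Jensen's inequality and \eqref{heavy},
$$\tilde p(y)\ge\|q\|_\infty\exp\Big(-\frac{|y_0|^2+E|W|^2}{2\eps^2}\Big)\ge(2\pi s)^{-D/2}e^{-C\kappa D}.\qedhere$$
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
For $y\in(\RR^d)^r$ let $\mu[y]=r^{-1}\sum_k\delta_{y_k}$. Note that $\varrho(\mu[y],\mu[y'])\le|y-y'|/\sqrt r$.

\begin{lemma}\label{Ltrans}
Let $\nu_1,\dots,\nu_r$ have means $a=(a_1,\dots,a_r)$, and suppose that
$$\ell:=r^{-1}\Big(\sum_kH_0(\nu_k)+\Psi_\eps^*(a)\Big)<\infty.$$
Then $I_n(\nu')\le\ell$ for some $\nu'$ within distance $\eps\sqrt{2\ell}$ of $r^{-1}\sum_k\nu_k$.
\end{lemma}
\begin{proof}
We have $\Psi_\eps^*(a)=\min_{a'}\{\Psi^*(a')+|a-a'|^2/(2\eps^2)\}$. For the minimizer $a'$, translate each $\nu_k$ by $a_k'-a_k$. This does not change $H_0(\nu_k)$.
\end{proof}

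Let $\gamma_s$ be the density of $\sqrt sG$, and put
$$
R(\theta)=\Psi(\theta)-\frac{|\theta|^2}2,\quad V(y)=\Psi_\eps^*(y)-\frac{|y|^2}{2s},\quad
\sN(z)=\Big(\frac1r\sum_j\langle u_j,z\rangle^4\Big)^{1/4}.
$$
Then $\sN$ is a norm. Proposition \ref{P4} says that, for each fixed $K$ and $\eps$,
\begin{equation}\label{LR}
p_\eps(y)=\gamma_s(y)e^{-V(y)+o(r)}\quad\mbox{uniformly for }|y|\le K\sqrt r.
\end{equation}

\begin{lemma}\label{Llow}
\begin{enumerate}
\item If $|y|,|y'|\le K\sqrt r$, then $|V(y)-V(y')|\le Cr\,\sN(y-y')$.
\item If $z_1,\dots,z_r\in\RR^d$ are independent and centered, then $E\,\sN(z)^4\le3d\kappa_n^2\max_kE|z_k|^4$.
\item The ball $\{|y|\le K\sqrt r\}$ is covered by $e^{o(r)}$ $\sN$-balls of a common radius $o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By \eqref{grad} and H\"older's inequality,
$$|\langle\nabla R(\theta),z\rangle|\le C\sum_j|\langle u_j,\theta\rangle|^{3/2}|\langle u_j,z\rangle|\le C|\theta|^{3/2}r^{1/4}\sN(z).$$
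Moreover $V(y)=\sup_\eta\{-s|\eta|^2/2-R(y/s+\eta)\}$, and the supremum is attained with $|\eta|\le C\sqrt r$. Use the maximizer for $y$ as a competitor for $y'$, and conversely.

(2) Expanding the fourth power gives $E\langle u_j,z\rangle^4\le3|u_j|^4\max_kE|z_k|^4$, and $\sum_j|u_j|^4\le dr\kappa_n^2$.

(3) This is the dual Sudakov inequality, and we recall Talagrand's argument \cite[Section 3.3]{LT}. By (2), $P(\sN(G)\le b)\ge1/2$ for some positive $b=b_n\to0$. Take points $y_i$ of the ball with mutual $\sN$-distances greater than $2\sqrt b$. The sets $y_i+\{\sN\le\sqrt b\}$ are disjoint. By symmetry and the Gaussian shift formula, each has probability at least $\frac12e^{-K^2br/2}$ under the law of $G/\sqrt b$. So a maximal such family has at most $2e^{K^2br/2}$ points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By \eqref{SG},
$$E\big(e^{|S|^2/(4A)}\big)=E\big(e^{\Psi(G/\sqrt{2A})}\big)\le2^{dr/2}.$$
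This gives exponential tightness.

Fix $\nu$, $L>1$ and $0<\delta<1/2$, and put $Y=S+\eps G$. Choose first $K$, independent of $\eps\le1$, and then $\eps$ so small that, for large $n$,
\begin{equation}\label{tails}
P(|Y|>K\sqrt r)+P(\eps|G|>\delta\sqrt r)\le e^{-Lr}.
\end{equation}
We also require $\eps^2K+\eps\sqrt{2L}<\delta$ and $\eps^2(4L+4+2d)^{1/2}<\delta/4$.

\emph{Upper bound.} Use Lemma \ref{Llow}(3) to split the set $\{|y|\le K\sqrt r,\ \mu[y]\in\cB(\nu,2\delta)\}$ into $e^{o(r)}$ Borel cells, each contained in an $\sN$-ball of radius $o(1)$. Let $F$ be a cell of positive volume and let $Q$ be $\gamma_s$ conditioned on $F$. Let $\nu_k$ be the marginals of $Q$, and let $a=(a_k)$ be its mean. By convexity, $|a|\le K\sqrt r$, the point $a$ lies in the same $\sN$-ball as $F$, and $r^{-1}\sum\nu_k\in\cB(\nu,2\delta)$.

Let $\tilde\nu_k$ be the image of $\nu_k$ under $x\mapsto a_k+(x-a_k)/\sqrt s$. Relative entropy with respect to a product measure is superadditive. So \eqref{LR} and Lemma \ref{Llow}(1) give
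\begin{align*}
-\log P(Y\in F)&\ge H(Q|\gamma_s)+V(a)-o(r)\\
&\ge\sum_kH_0(\tilde\nu_k)+\frac{|a|^2}{2s}+V(a)-o(r)=\sum_kH_0(\tilde\nu_k)+\Psi_\eps^*(a)-o(r).
\end{align*}
The averages of $(\nu_k)$ and $(\tilde\nu_k)$ are within distance $\eps^2K$. We apply Lemma \ref{Ltrans} when its $\ell$ is at most $L$, sum over the cells and use \eqref{tails}. This gives
\begin{equation}\label{UB}
P(\mu_n\in\cB(\nu,\delta))\le\exp\Big(-r\min\Big\{L,\inf_{\cB(\nu,4\delta)}I_n\Big\}+o(r)\Big).
\end{equation}

\emph{Lower bound.} Let $(\nu_k)$ have average in $\cB(\nu,\delta)$, means $a$, and cost $\ell\le L-1$. Then $|a|^2\le2ALr$. Let $\zeta_k$ be the centered version of $\nu_k$. We shall use the entropy inequality
\begin{equation}\label{second}
\int|x|^2\,d\zeta\le4H(\zeta)+2d.
\end{equation}

We modify the $\zeta_k$ in two steps. First, replace $\zeta_k$ by $\gamma$ whenever $H(\zeta_k)>4L/\delta$. This concerns at most $\delta r/4$ indices. Second, condition each law on $\{|x|\le T\}$ and center it again. Conditioning $\zeta$ on an event of probability $p$ gives entropy at most
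$$p^{-1}\big(H(\zeta)-p\log p-(1-p)\log(1-p)\big),$$
and centering does not increase entropy. By \eqref{second}, we can therefore choose $T=T(L,\delta,d)$ so that the second step moves each law by less than $\delta/4$ and raises its entropy by at most $\delta$.

Let $z_k$ be independent with the modified laws, and let $Q$ be the law of $y=a+\sqrt s\,z$. Then $E_Q\mu[y]\in\cB(\nu,2\delta)$. The second moments of these averages are bounded, so the weak law of large numbers gives $Q(\mu[y]\in\cB(\nu,3\delta))\to1$, uniformly in the choice of $(\nu_k)$.

The measure $Q$ is supported in a ball of radius $K'\sqrt r$, with $K'$ independent of $n$. Parts (1) and (2) of Lemma \ref{Llow} give $E_QV(y)=V(a)+o(r)$. By \eqref{LR} and $\Psi_\eps^*\le\Psi^*$,
$$
H(Q|p_\eps)\le\sum_kH_0(\nu_k)+\delta r+\frac{|a|^2}{2s}+V(a)+o(r)\le(\ell+\delta)r+o(r).
$$
For every Borel set $F$ we have $H(Q|p_\eps)\ge-Q(F)\log P(Y\in F)-\log2$. Together with \eqref{tails}, this yields
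\begin{equation}\label{LB}
P(\mu_n\in\cB(\nu,4\delta))\ge\exp\big(-(\ell+\delta)r-o(r)\big).
\end{equation}
The error terms are uniform in $(\nu_k)$. Since $L$ and $\delta$ are arbitrary, \eqref{UB} and \eqref{LB} give both assertions.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
Here $\kappa_n^2\le2r/n$, so part (1) follows from Corollary \ref{C2}(1). Assume from now on that $c>0$.

Put $c_n=r/\sqrt n$ and $\Lambda_c(t)=\Lambda(ct)/c^2$. In case (3) put $\Lambda_\infty(t)=Bt^2/2$. Then $\Lambda_{c_n}\to\Lambda_c$ locally uniformly. Plancherel's theorem gives $\sum_\chi\int\vartheta_\chi^2=\|\vartheta\|^2$. Thus $\cK_c$ is convex and continuous on $L^2(\Omega)$, and the natural definition for $c=\infty$ is $\cK_\infty(\vartheta)=B\|\vartheta\|^2/2$. For $\theta\in\RR^r$ write
$$\hat\theta(\beta)=\frac1r\sum_k\theta_ke(k\beta),\qquad\mbox{so that}\qquad
t_j:=\langle u_j,\theta\rangle=\sqrt2\,c_n\,{\rm Re}\,\hat\theta(j/n).$$

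Let $|\cdot|_\TT$ be the distance to the nearest integer, and let $\ZZ^{(\NN)}$ be the group of finitely supported integer sequences. A \emph{frame} consists of a closed subgroup $\GG\subset\TT^\NN$ and points $\beta_n\in\TT^\NN$ such that, for every $q\in\ZZ^{(\NN)}$,
$$
r|q\cdot\beta_n|_\TT\to0\ \mbox{ if }q\in\GG^\perp,\qquad r|q\cdot\beta_n|_\TT\to\infty\ \mbox{ otherwise.}
$$
For example, a constant sequence and the closed subgroup it generates form a frame. By Weyl's criterion, the empirical measures of the points $\omega_{n,k}=(k/r,k\beta_n)$, $k\le r$, converge to $d\omega$.

For $\theta=\theta^{(n)}\in\RR^r$ with $|\theta|^2=O(r)$, write $\theta\rightharpoonup\vartheta\in L^2(\Omega)$ if
$$\frac1r\sum_k\theta_k\phi(\omega_{n,k})\to\int_\Omega\vartheta\phi\,d\omega\quad\mbox{for all continuous $\phi$ on }[0,1]\times\TT^\NN.$$
Every such sequence has a convergent subsequence, and $\|\vartheta\|^2\le\liminf|\theta|^2/r$.

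We say that the frame \emph{captures} $\theta$ if, for each $\eta>0$, there are a finite set $\mathcal F\subset\ZZ^{(\NN)}$ and a number $L$ such that, for large $n$, we have $|\hat\theta|\le\eta$ outside the windows
\begin{equation}\label{win}
\{\beta:|\beta-q\cdot\beta_n|_\TT\le L/r\},\qquad q\in\mathcal F.
\end{equation}
The next lemma is a sequential form of arithmetic regularity; compare \cite{GT}.

\begin{lemma}\label{Lframe}
If $|a^{(n)}|^2=O(r)$, then some subsequence is captured by a frame whose group is the closure of a cyclic group.
\end{lemma}
\begin{proof}
By the large sieve inequality \cite{Mont}, $\sum_i|\hat a(\beta^i)|^2\le2|a|^2/r$ for any $1/r$-separated points $\beta^i\in\TT$. So for each $l\in\NN$ the set $\{|\hat a|\ge1/l\}$ is covered by $Cl^2$ arcs of radius $1/r$. List their centers, for $l=1,2,\dots$, as the coordinates of $\beta_n$.

Pass to a subsequence such that, for every $q$, either $r|q\cdot\beta_n|_\TT\to\infty$, or $q\cdot\beta_n=(\delta(q)+o(1))/r$ in $\TT$ for some real $\delta(q)$. The $q$ of the second kind form a subgroup $\Gamma$, on which $\delta$ is additive. Since $\RR$ is divisible, $\delta$ extends to a homomorphism on $\ZZ^{(\NN)}$, say $\delta(q)=\sum q_i\delta_i$. Subtract $\delta_i/r$ from the $i$-th coordinate of $\beta_n$. We obtain a frame with $\GG=\Gamma^\perp$, and it captures $a$.

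If $pq\in\Gamma$ for a prime $p$, then $q\cdot\beta_n$ is within $o(1/r)$ of a multiple of $1/p$. By the pigeonhole principle, at most $p$ elements of $\widehat\GG=\ZZ^{(\NN)}/\Gamma$ are killed by $p$. A countable abelian group with this property for every $p$ embeds in $\TT$, because its divisible hull does. Such an embedding is a point of $\GG$ that generates a dense subgroup.
\end{proof}

\begin{lemma}\label{Lwin}
Suppose that $\theta\rightharpoonup\vartheta$ with respect to a frame. Then
$$\liminf r^{-1}\Psi(\theta)\ge\cK_c(\vartheta).$$
If moreover $A=1$, or if $c<\infty$ and the frame captures $\theta$, then
$$\limsup r^{-1}R(\theta)\le\cK_c(\vartheta)-\|\vartheta\|^2/2 .$$
\end{lemma}
\begin{proof}
Take a finite set $\mathcal F$ whose elements define distinct characters of $\GG$. The windows \eqref{win} are disjoint for large $n$. Suppose that $q$ defines $\chi$ and that $j/n=q\cdot\beta_n+x/r$. Then $t_j/c_n=\vartheta_\chi(x)+o(1)$ uniformly for $|x|\le L$, by weak convergence and equicontinuity in $x$. The values of $x$ have spacing $r/n\to0$. Let $J$ be the set of $j$ with $j/n$ in one of the windows. Then
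$$
\frac1r\sum_{j\in J}\Lambda(t_j)=\frac rn\sum_{j\in J}\Lambda_{c_n}(t_j/c_n)\to\sum_{\chi\in\mathcal F}\int_{-L}^L\Lambda_c(\vartheta_\chi(x))\,dx,
$$
and the same holds with $t^2/2$ in place of $\Lambda(t)$.

Since $\Lambda\ge0$, the first claim follows by enlarging $\mathcal F$ and $L$. For the second, consider the sum of $\Lambda(t_j)-t_j^2/2$ over $j\notin J$. It is nonpositive if $A=1$. In the other case it is at most $C\eta|\theta|^2$ once $\mathcal F$ and $L$ are large, by \eqref{grad}. Let $\mathcal F$ and $L$ increase and $\eta\to0$.
\end{proof}

The following lemma is used for the last assertions of part (2), and for Corollary \ref{C1}.

\begin{lemma}\label{Lnonsharp}
Let $X_j$ be i.i.d.\ and sub-Gaussian, but not sharp sub-Gaussian. Let $r=o(n)$ and $\liminf r/\sqrt n>0$. Let $S_{n,k}$, $k\le r$, be either the sums \eqref{cos} or the pairs of cosine and sine sums at the same frequencies. Then there is a bounded continuous radial function $f$ with
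$$\liminf\frac1r\log E\exp\Big(\sum_kf(S_{n,k})\Big)>\log\int e^f\,d\gamma.$$
\end{lemma}
\begin{proof}
Choose $t$ with $\Lambda(t)>t^2/2$. The law of $X_1^t$ has mean $w=\Lambda'(t)$, and its entropy relative to the law of $X_1$ is $h_0=tw-\Lambda(t)<w^2/2$. Fix $\lambda<1/2$ and $\ell$ with $\lambda(1-4/\ell)w^2>h_0$ and $\lambda>0$.

Partition $\ZZ/n\ZZ$ into blocks $b=I\cup(-I)$, where the $I$ are intervals of length between $\ell n/r$ and $2\ell n/r$. The sums $\sum_{j\in b}e(jk/n)$ are real, and bounded by $n/|k|$ for $0<|k|\le n/2$. By Parseval's identity, $|\mU1_b|^2\ge(1-3/\ell)|b|$ for large $n$.

Select each block independently with probability $p=Lr/n$, and tilt the variables in the selected blocks by $t$. By convexity, the resulting law $Q$ has relative entropy at most $Lrh_0$. Since $\mU$ annihilates constants, under $Q$ we have
$$S=w\sum_b(\iota_b-p)\mU1_b+\mU X'.$$
Here $\iota_b$ are the selection indicators. Given them, the $X_j'$ are independent and centered, with bounded fourth moments. Thus $E_Q|S|^2\ge(1-4/\ell)w^2Lr$ for large $n$.

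There are at most $r/\ell$ blocks, and the entries of $\mU1_b$ are $O(\ell\sqrt n/r)=O(\ell)$. Expanding the fourth power, we get $E_Q|S_{n,k}|^4\le C'$, with $C'$ independent of $n$ and $k$. For $f(y)=\lambda\min\{|y|^2,M\}$, the entropy inequality bounds the lower limit in the statement from below by
$$L\big(\lambda(1-4/\ell)w^2-h_0\big)-C'/M.$$
On the other hand, $\log\int e^fd\gamma\le-\frac d2\log(1-2\lambda)$. Choose $L$ large, and then $M$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}, parts (2) and (3)]
For $c=\infty$, define $J_\infty$ by \eqref{Jc} with $\cK_\infty$ and the trivial group. It is the infimum of $\int_0^1h(\nu_\xi)\,d\xi$ over all decompositions of $\nu$.

\emph{Step 1: $\overline I\le J_c$.} Take $\GG$ and a kernel for which the expression in \eqref{Jc} is finite, and use the constant frame given by a generator of $\GG$. Partition $\Omega$ into finitely many cells of positive measure with null boundaries. Let $m'$ be the conditional expectation of $m$ given the partition. Let $\nu_k$ be the average of $\nu_\omega$ over the cell containing $\omega_{n,k}$, and let $a_k=m'(\omega_{n,k})$ be its mean. Then $r^{-1}\sum\nu_k\to\nu$, and by convexity
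$$\lim\frac1r\sum_kH_0(\nu_k)\le\int H(\nu_\omega)\,d\omega-\frac{\|m'\|^2}2.$$
The maximizer $\theta$ in $\Psi_\eps^*(a)$ has $|\theta|^2=O(r)$. Along any subsequence with $\theta\rightharpoonup\vartheta$, Lemma \ref{Lwin} gives
$$
\limsup\frac1r\Psi_\eps^*(a)\le\langle\vartheta,m'\rangle-\cK_c(\vartheta)-\frac{\eps^2}2\|\vartheta\|^2\le\cK_c^*(m)+\frac{\|m-m'\|^2}{2\eps^2}.
$$
For fixed $\eps$, refine the partition so that $m'$ is close to $m$ in $L^2$. Then apply Lemma \ref{Ltrans} and let $\eps\to0$.

\emph{Step 2: $\underline I\ge J_c$ if $c<\infty$ or $A=1$.} Let $\underline I(\nu)<\infty$. Along a subsequence, choose $(\nu_k)$ whose averages tend to $\nu$ and whose costs tend to $\underline I(\nu)$. Their means satisfy $|a|^2=O(r)$, and $\sum H(\nu_k)=O(r)$. If $A=1$, use the frame $\beta_n=0$. Otherwise use the frame of Lemma \ref{Lframe}.

By \eqref{second}, along a further subsequence the measures $r^{-1}\sum_k\delta_{\omega_{n,k}}\otimes\nu_k$ converge to some $d\omega\,\nu_\omega(dy)$. Here $\int\nu_\omega\,d\omega=\nu$, and $a\rightharpoonup m$ with $m(\omega)=\bar\nu_\omega$. Joint lower semicontinuity of relative entropy gives
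\begin{equation}\label{lsc}
\liminf\frac1r\sum_kH(\nu_k)\ge\int H(\nu_\omega)\,d\omega.
\end{equation}

Let $\phi$ be a real trigonometric polynomial on $[0,1]\times\TT^\NN$, and put $\theta_k=a_k+\phi(\omega_{n,k})$. Then $\theta\rightharpoonup\vartheta=m+\phi$. If the frame captures $a$, it also captures $\theta$, by the bound for geometric sums. We have
$$\Psi^*(a)\ge\langle\theta,a\rangle-\Psi(\theta)=\frac{|a|^2}2-\frac{|\theta-a|^2}2-R(\theta).$$
So Lemma \ref{Lwin} yields
$$
\liminf\frac1r\Big(\Psi^*(a)-\frac{|a|^2}2\Big)\ge-\frac{\|\phi\|^2}2-\cK_c(\vartheta)+\frac{\|\vartheta\|^2}2
=\langle\vartheta,m\rangle-\cK_c(\vartheta)-\frac{\|m\|^2}2 .
$$
Such $\phi$ are dense in $L^2(\Omega)$, so the left side is at least $\cK_c^*(m)-\|m\|^2/2$. Adding \eqref{lsc} proves the claim.

\emph{Step 3: part (2).} The LDP follows from Steps 1 and 2 and Theorem \ref{T1}. When $A=1$, these steps also show that a finite infimum in \eqref{Jc} is attained with the trivial group.

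If $A>1$, then $J_c\ne H$ by Lemma \ref{Lnonsharp} and Varadhan's lemma. Suppose that $A=1$ and $X_1$ is not normal, and let $\nu=N(1,1)$. We have $\cK_c^*(m)\ge\|m\|^2/2$, and $H$ is strictly convex. So $J_c(\nu)=H(\nu)=1/2$ would force $\nu_\xi=\nu$ for almost all $\xi$, and $\cK_c^*(1)=1/2$. But $\Lambda$ is analytic, so $\Lambda(t)<t^2/2$ outside a discrete set. Hence $\cK_c^*(1)\ge1-\cK_c(1)>1/2$, a contradiction.

\emph{Step 4: part (3).} Let $\check h$ be the largest convex lower semicontinuous minorant of $h$. Since $\overline I$ is lower semicontinuous, Step 1 with step kernels gives $\overline I\le\check h$.

If $A=B$, then $\Psi^*(a)\ge|a|^2/(2B)$. So $I_n\ge\check h$, and $\underline I\ge\check h$.

If $A=1$, then $B\le1$ and $h(\nu)=H(\nu)+\frac12(B^{-1}-1)\bar\nu^2$ is convex. It is lower semicontinuous, because by \eqref{second} the mean is continuous on the level sets of $H$. So $\check h=h$, and Step 2 with Jensen's inequality gives $\underline I\ge h$. Bounded laws have $B=0$.
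\end{proof}

\subsection{Proof of Proposition \ref{P3}}
We compare even $n$ with prime $n$. For prime $n$ we show that few integer sequences have many small Fourier coefficients. This is a finite counterpart of the theorem of Borichev, Sodin and Weiss \cite{BSW} that a finite-valued stationary process with a spectral gap is periodic.

A lattice is \emph{stable} if it has covolume one and all its nonzero sublattices have covolume at least one. Regev and Stephens-Davidowitz \cite[Section 6]{RSD} bound the covering radius of a stable lattice of rank $N$ by a constant times $L_N\sqrt N$, where $L_N$ is the largest isotropic constant of a convex body in $\RR^N$. Klartag and Lehec \cite{KL} proved that $L_N$ is bounded. Together these give the following.

\begin{lemma}[\cite{RSD,KL}]\label{Lcover}
Every stable lattice of rank $N$ has covering radius at most $C_0\sqrt N$, where $C_0$ is an absolute constant.
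\end{lemma}

\begin{proof}[Proof of Proposition \ref{P3}]
The rows of $\mU$ sum to zero, so after an affine change we may assume that $X_j\in\{0,\dots,M\}$. Indices are taken modulo $n$. The sums \eqref{cos} are functions of the vector $W=(X_j+X_{-j})_j$. Let $(p_i)$ be the law of $X_1+X_2$, and put $p_*=\max p_i$ and $\sigma=\sum p_i^2$. Then $\sigma>p_*^2$. The set $F=\{\nu:\nu(\{0\})\ge1/2\}$ is closed, and it is contained in the open set $O_\delta=\{\nu:\nu((-\delta,\delta))>1/3\}$.

Let $n$ be even. If $X_0=X_{n/2}$ and $W_j=W_{n/2-j}$ for $1\le j<n/4$, then $S_{n,k}=0$ for all odd $k$. Hence
\begin{equation}\label{even}
P(\mu_n\in F)\ge P(X_1=X_2)\,\sigma^{n/4}.
\end{equation}

Now let $n$ be a large prime, and fix $0<\beta<\alpha/3$ and $\delta<1$. If $\mu_n\in O_\delta$, then $|S_{n,k}|<\delta$ on some set $\mathcal E$ of $\lceil\beta n\rceil$ frequencies. Fix $\mathcal E$, and let $\mathcal A$ be the set of the corresponding values of $W$. Each value has probability at most $p_*^{(n-1)/2}$. There is $\mathcal A'\subset\mathcal A$ on which the coordinate sum is constant, with $|\mathcal A|\le(2Mn+1)|\mathcal A'|$.

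Let $T$ be the real linear map that multiplies the Fourier coefficients at $\pm\mathcal E$ by $1/\delta$ and leaves the others unchanged. The unitary Fourier transform of $W$ at $\pm k$ is $\sqrt2S_{n,k}$. So $|Tw|^2\le(4M^2+2)n$ for $w\in\mathcal A$.

Let $\mathcal L=\{v\in\ZZ^n:\sum v_j=0\}$. The lattice $T\mathcal L$ has covolume $\Delta^{n-1}$, where $\Delta\ge\delta^{-2\beta}$, and the cyclic shift acts on it by isometries. Among its nonzero sublattices that minimize ${\rm covol}^{1/{\rm rank}}$ there is a unique maximal one \cite{Grayson}, which is therefore shift invariant. Since $n$ is prime, the shift acts irreducibly on $\mathcal L\otimes\mathbb Q$. So this sublattice is all of $T\mathcal L$, and $\Delta^{-1}T\mathcal L$ is stable. By Lemma \ref{Lcover} and a volume comparison of Voronoi cells, $T\mathcal L$ has at most $C_1^n$ points of norm at most $\Delta\sqrt n$, where $C_1$ is absolute.

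If $\mathcal A'$ is nonempty, fix $w^*\in\mathcal A'$ and $l\in\NN$. The vectors
$$\sum_{i=0}^{l-1}(2M+1)^i(w^{(i)}-w^*),\qquad w^{(0)},\dots,w^{(l-1)}\in\mathcal A',$$
lie in $\mathcal L$, and are distinct by uniqueness of digits in base $2M+1$. Their images under $T$ have norm at most $\Delta\sqrt n$ once $\delta$ is small in terms of $l$, $\beta$ and $M$. Hence $|\mathcal A'|^l\le C_1^n$, and
$$
P(\mu_n\in O_\delta)\le\binom n{\lceil\beta n\rceil}(2Mn+1)\,C_1^{n/l}\,p_*^{(n-1)/2}.
$$
Choose $\beta$ small, then $l$ large, then $\delta$ small. The right side is then at most $(\sigma')^{n/4}$ for some $\sigma'<\sigma$ and all large primes $n$. An LDP would imply
$$\limsup r_n^{-1}\log P(\mu_n\in F)\le\liminf r_n^{-1}\log P(\mu_n\in O_\delta),$$
which now contradicts \eqref{even}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BB} {\sc Bercu, B., and Bryc, W.} Asymptotic results for empirical measures of weighted sums of independent random variables. arXiv:math/0607687, 2006.

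\bibitem{BSW} {\sc Borichev, A., Sodin, M., and Weiss, B.} Spectra of stationary processes on $\mathbb Z$. In {\em 50 Years with Hardy Spaces}. Birkh\"auser, 2018.

\bibitem{CD} {\sc Chatterjee, S., and Dembo, A.} Nonlinear large deviations. {\em Adv. Math. 299} (2016), 396--450.

\bibitem{CDG} {\sc Cook, N.~A., Ducatez, R., and Guionnet, A.} Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices. arXiv:2302.14823, 2023.

\bibitem{DZ} {\sc Dembo, A., and Zeitouni, O.} {\em Large Deviations Techniques and Applications}, second ed. Springer, 1998.

\bibitem{Eldan} {\sc Eldan, R.} Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. {\em Geom. Funct. Anal. 28} (2018), 1548--1596.

\bibitem{Grayson} {\sc Grayson, D.~R.} Reduction theory using semistability. {\em Comment. Math. Helv. 59} (1984), 600--634.

\bibitem{GT} {\sc Green, B., and Tao, T.} An arithmetic regularity lemma, an associated counting lemma, and applications. In {\em An Irregular Mind}. Springer, 2010.

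\bibitem{GH} {\sc Guionnet, A., and Husson, J.} Large deviations for the largest eigenvalue of Rademacher matrices. {\em Ann. Probab. 48} (2020), 1436--1465.

\bibitem{Kat} {\sc Katsevich, A.} Saddle point approximation and central limit theorem for densities in high dimensions. arXiv:2510.21545, 2025.

\bibitem{KLR} {\sc Kim, S.~S., Liao, Y.-T., and Ramanan, K.} An asymptotic thin shell condition and large deviations for random multidimensional projections. arXiv:1912.13447.

\bibitem{KL} {\sc Klartag, B., and Lehec, J.} Affirmative resolution of Bourgain's slicing problem using Guan's bound. {\em Geom. Funct. Anal. 35} (2025).

\bibitem{LT} {\sc Ledoux, M., and Talagrand, M.} {\em Probability in Banach Spaces}. Springer, 1991.

\bibitem{LRX} {\sc Lopatto, P., Ramanan, K., and Xie, X.} Quenched large deviation principles for random projections of $\ell_p^n$ balls. arXiv:2308.00649, 2023.

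\bibitem{Mont} {\sc Montgomery, H.~L.} The analytic principle of the large sieve. {\em Bull. Amer. Math. Soc. 84} (1978), 547--567.

\bibitem{RSD} {\sc Regev, O., and Stephens-Davidowitz, N.} A reverse Minkowski theorem. {\em Ann. of Math. (2) 199} (2024), 1--49.

\bibitem{TR} {\sc Tang, Y., and Reid, N.} Laplace and saddlepoint approximations in high dimensions. arXiv:2107.10885, 2021.
\end{thebibliography}
\end{document}
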